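# Which Events Are Required for Complete Trace-based Verification? A Dichotomy for Event-Scoped Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace contracts refer to a recursive program through the events it emits, and it was left open which events a complete proof calculus needs. We answer this question for finite traces, programs that may read input, and contracts whose recursion follows the nesting of opening and closing events. Fix any placement of such events in a recursive control flow graph. A calculus that is sound, and complete relative to first-order logic over finite and arithmetical data, exists if and only if the placement avoids four patterns. These can be detected in polynomial time. The same condition characterizes decidability of verification for Boolean data, as well as bounded treewidth of executions.

## 1 Introduction

Trace contracts specify what a procedure does between its call and its return. In the logic of Bubel, Gurov, Hähnle and Scaletta [4], a contract is a recursive formula that is connected to the code by *events*. The specifier may drop some events and add others. At the end of [4] the authors ask which events are required for completeness.

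The difficulty is that two recursions are involved. The program follows its call stack, while the contract follows the scopes opened and closed by events. If every procedure reports its start and its finish, and nothing else opens a scope, the two agree. They diverge when a tail call does not report its finish, when one procedure acquires a resource and another releases it, or when the events are operations on an explicit stack. Verification is then undecidable in general, even for Boolean data [13]. Some sufficient conditions for decidability are known [1,21,25], but we know of no exact classification.

We give one. We fix the control flow graph together with its events, called a *skeleton*, and let tests, assignments, inputs and contracts vary. Each recursive cycle of the skeleton changes the number of open scopes by some amount before the recursive call and by some amount after it. Completeness is governed by these two numbers. It fails exactly when they form one of four patterns, which we call *Skew*, *Twist*, *Cross* and *Chain*.

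The proof rests on the observation that the call tree and the matching of events together form a planar graph. Planarity is used in both directions: (i) without the patterns, bounds on distances in the dual graph yield bounded treewidth; (ii) with a pattern, the graphs contain every planar minor, which lets a program and a contract jointly check an equation in a group.

Our contributions, all for finite traces and event-scoped contracts, are: (1) a necessary and sufficient condition, decidable in polynomial time, for a skeleton to admit a sound calculus that is relatively complete over finite and arithmetical data; (2) such a calculus, with first-order premises only, for every skeleton that satisfies the condition; (3) undecidability of Boolean verification for every other skeleton.

Sect. 2 defines programs and Sect. 3 contracts. The classification is stated in Sect. 4 and the calculus in Sect. 5. Sect. 6 discusses related work and Sect. 7 concludes. Proofs are in the appendix.

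## 2 Trace Semantics of Recursive Procedures with Events

**Definition 1 (Event, Arc).** Let $\Sigma$ be a finite set of *events*. Each event $a$ is *opening*, *neutral* or *closing*, and has *offset* $\delta(a)=1$, $0$ or $-1$ accordingly. Offsets extend additively to words. A word $a_1\cdots a_n$ has *gaps* $0,\dots,n$, and gap $g$ has *height* $h(g)=\delta(a_1\cdots a_g)$. An opening event at position $i$ is matched with the first $j>i$ such that $h(j)=h(i-1)$, if there is one. The pair $(i,j)$ is an *arc*. A word is *well matched* if all its opening and closing events lie on arcs.

We write $\langle$ and $\rangle$ for an opening and a closing event.

**Definition 2 (Skeleton).** A *skeleton* $G$ is a context-free grammar over $\Sigma$ with nonterminals $V$, start symbol $S$, and productions $A\to BC$ and $A\to a$. Every nonterminal is reachable and productive. In a derivation tree, a node with production $A\to a$ is a leaf carrying $a$. The language of $A$ is $L(A)$.

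Nonterminals stand for program points. In examples we use arbitrary right-hand sides, to be put into this form with fresh nonterminals and neutral events.

Data come from an *interpretation* $I$, a first-order structure over a finite signature with equality and distinct constants $0,1$. The *Boolean* interpretation has only these two elements.

**Definition 3 (Program, Trace).** A *program of shape $G$* has *records*, which are data tuples of a fixed length. It consists of a first-order precondition $\varphi_0(r)$, a formula $\varphi(r,r_1,r_2)$ for each production $A\to BC$, and a formula $\varphi(r)$ for each production $A\to a$. An *execution* is a derivation tree with a record at each node, such that the root satisfies $\varphi_0$ and each node, together with its children, satisfies the formula of its production. Its *trace* $a_1(d_1)\cdots a_n(d_n)$ lists the events and records of the leaves.

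An imperative program takes this form when a record holds the states before and after a piece of code. Conversely, Boolean programs in our sense are realized by code that reads the records of its callees as input and diverges when a test fails. Unlike the language of [4], our programs may thus read input. Without input, a deterministic Boolean program has only finitely many traces.

**Example 1.** The following procedures reverse an external stack, whose answers are inputs.

```
ins(v) { if (empty()) push(v) else { w = pop(); ins(v); push(w) } }
rev()  { if (!empty()) { w = pop(); rev(); ins(w) } }
```

With `push` opening and `pop` closing, the skeleton is
$$\mathit{Ins}\to\langle\ \mid\ \rangle\,\mathit{Ins}\,\langle\qquad\qquad \mathit{Rev}\to\varepsilon\ \mid\ \rangle\,\mathit{Rev}\ \mathit{Ins}.$$

## 3 A Logic for Scoped Trace Contracts

Unrestricted formulas with chop and fixed points describe all context-free languages. Verifying a loop that merely emits its Boolean inputs is then the universality problem for grammars, whose positive instances are not recursively enumerable. We therefore consider contracts in which recursion is either tail recursion or enclosed by matching events. We define them in automaton form.

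### 3.1 Syntax and Semantics

**Definition 4 (Scoped Contract).** A *scoped contract* $\Phi$ has a tuple of data *registers*. It consists of first-order formulas $\mathit{init}$ and $\mathit{fin}$, a formula $\psi_a$ for each event $a$, and a formula $\psi_{a,b}$ for each opening $a$ and closing $b$. A *run* on $a_1(d_1)\cdots a_n(d_n)$ assigns register values $y_0,\dots,y_n$ to the gaps such that

- $\mathit{init}(y_0)$ holds;
- $\psi_{a_i}(y_{i-1},d_i,y_i)$ holds for each position $i$ on no arc;
- $\psi_{a_i,a_j}(y_{i-1},d_i,y_i,y_{j-1},d_j,y_j)$ holds for each arc $(i,j)$.

The trace *satisfies* $\Phi$ if some run satisfies $\mathit{fin}(y_n)$. The contract is *deterministic* if every trace has exactly one run.

In the notation of [4], the well-matched traces leading from $y$ to $y'$ are described by the following formula, where the auxiliary variables are existentially quantified:
$$\begin{aligned}\mu X(y,y').\ \lceil y\doteq y'\rceil\ &\vee\bigvee_{a\text{ neutral}}\lceil\psi_a(y,d,y_1)\rceil\mathbin{**}a(d)\mathbin{**}X(y_1,y')\\ &\vee\bigvee_{a,b}\lceil\psi_{a,b}(y,d,y_1,y_2,d',y_3)\rceil\mathbin{**}a(d)\mathbin{**}X(y_1,y_2)\mathbin{**}b(d')\mathbin{**}X(y_3,y').\end{aligned}$$
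Over Boolean data, scoped contracts describe the visibly pushdown languages [1].

**Example 2.** Let a procedure emit an opening event carrying its argument $n$ and a closing event carrying its result $v$. The arc formula $v\doteq f(n)$ is a state-based contract. By keeping $n$ in a register one can also require that the nested call has argument $n-1$, as in the running example of [4].

### 3.2 Judgments and Calculi

**Definition 5 (Judgment, Calculus).** A *judgment* $P:\Phi$ is true in $I$ if every trace of the program $P$ satisfies the scoped contract $\Phi$. A *calculus for $G$* is an algorithm that, given an oracle for the first-order theory of $I$, enumerates judgments about programs of shape $G$. It is *sound* if, for every $I$, it enumerates only true judgments. It is *relatively complete* if it enumerates all true judgments whenever $I$ is finite or arithmetical.

Here $I$ is *arithmetical* if $(\mathbb N,+,\times)$ and a coding of finite sequences of elements are definable in it. The finite interpretations matter, as in Clarke's incompleteness theorems [5]: over arithmetical ones alone, any judgment can be coded as a single oracle query.

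## 4 A Criterion for Completeness

### 4.1 Patterns

**Definition 6 (Pump).** A *pump* at $A$ is a derivation $A\Rightarrow^*uAv$ with $u,v\in\Sigma^*$. Its *type* is $(\xi,\eta)=(\delta(u),\delta(v))$. It is a $(+,-)$ pump if $\xi>0>\eta$, and similarly for the other strict signs. We say that $A$ *reaches* $B$ if $B$ occurs in a sentential form derived from $A$, possibly in zero steps. In that case $A$ also *reaches* the pumps at $B$. A nonterminal $A$ is *balanced* if $\delta(L(A))$ is finite.

**Definition 7 (Patterns).** A skeleton contains

- **Skew** if some unbalanced nonterminal has a $(+,-)$ pump;
- **Twist** if some nonterminal has both a $(+,+)$ and a $(-,-)$ pump;
- **Cross** if, in some production $A\to BC$, $B$ reaches a $(+,+)$ pump and $C$ reaches a $(-,-)$ pump;
- **Chain** if, in some production $A\to BC$, one of $B,C$ reaches $A$ and the other reaches a $(-,+)$ pump.

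It is *pattern-free* if it contains none of them.

**Example 3.** Each of the following skeletons contains exactly one pattern, so none of the four is redundant.

| Pattern | Skeleton | Reading |
|---|---|---|
| Skew | $A\to\langle A\rangle\mid\langle A\mid\varepsilon$ | one recursive branch omits its finish event |
| Twist | $A\to\langle A\langle\ \mid\ \rangle A\rangle\mid\varepsilon$ | a branch either opens or closes on both sides of the call |
| Cross | $S\to TU,\ \ T\to TT\mid\langle,\ \ U\to UU\mid\ \rangle$ | one traversal acquires, a second one releases |
| Chain | $\mathit{Rev}$ from Example 1 | unboundedly many calls that close and reopen scopes |

### 4.2 The Dichotomy

**Definition 8 (Overlay).** The *overlay* $O(t)$ of a derivation tree $t$ is the graph obtained from $t$ by joining the two leaves of each arc.

**Theorem 1 (Dichotomy).** *For every skeleton $G$ the following are equivalent.*

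1. *$G$ is pattern-free.*
2. *The overlays of $G$ have bounded treewidth.*
3. *There is a sound and relatively complete calculus for $G$, in the sense of Def. 5.*
4. *It is decidable whether a Boolean program of shape $G$ satisfies a Boolean scoped contract.*

*Condition 1 is decidable in polynomial time. If it holds, the calculus can be computed from $G$. If it fails, the true Boolean judgments are not recursively enumerable, even for deterministic contracts.*

*Proof.* The implication from 1 to 2, with a computable bound, is proved in Appendix A.1. Theorem 2 below derives 3 and 4 from 2. If 1 fails, then 2 fails (Appendix A.3), and then the true Boolean judgments are not recursively enumerable (Appendix A.4). This refutes 4. It also refutes 3, because the Boolean interpretation has a decidable theory. The polynomial algorithm is in Appendix A.5. ∎

**Example 4.** If all words of $G$ are well matched, then every nonterminal is balanced and every pump has $\xi=-\eta\ge0$. So $G$ is pattern-free. In particular, when start and finish events are the only non-neutral ones, any set of procedures may be made silent by dropping both. By Example 3, dropping one finish event can destroy completeness.

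The criterion also admits skeletons whose two nestings are far from agreeing. Examples are any fixed number of consecutive calls of $\mathit{Ins}$, the skeleton $A\to\langle A\rangle\mid\ \rangle A\langle\ \mid\varepsilon$, and the Cross example with its second traversal replaced by the loop $U\to\ \rangle U\mid\varepsilon$.

## 5 A Calculus for Deductive Verification

When the two nestings disagree, unboundedly many arcs may leave a single procedure call. We therefore attach assertions to other parts of an execution, chosen to have bounded interfaces.

### 5.1 Fragments

Let $H(t)$ be the hypergraph on the nodes of $t$ with one hyperedge for (a) each inner node together with its children, (b) each arc, (c) each leaf on no arc, and (d) the root. Hyperedges are labeled with their kind and the productions involved.

Give each vertex a record $r$ and a pair $q$ of register values, for the gaps before and after its subtree. Each label then determines a program constraint on the records and a contract constraint on records and registers. For kind (a), the contract constraint says that register values at equal gaps agree. For kind (d), it consists of $\mathit{init}$ and $\mathit{fin}$.

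**Lemma 1.** *If the overlays of $G$ have treewidth at most $w$, then the hypergraphs $H(t)$ are generated by a hyperedge replacement grammar computable from $G$ and $w$.*

A nonterminal $F$ of this grammar derives *fragments*: hypergraphs with a fixed tuple of interface vertices, called *ports*. The start symbol $F_\circ$ has no ports. A production $\pi$ builds a fragment for $F$ from fragments for $F_1,\dots,F_n$ and finitely many further hyperedges. Let $\varphi_\pi$ and $\psi_\pi$ be the conjunctions of the program and contract constraints of these hyperedges.

### 5.2 Fragment Contracts

For each $F$ the user supplies a tuple $z$ of ghost variables and two first-order assertions. The assertion $\mathit{Inv}_F(\bar r,z)$ describes the possible records at the ports. The assertion $\mathit{Acc}_F(z,\bar q)$ describes register values at the ports that can be extended through the fragment. The rule has one premise for each production $\pi$, and a final one:

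$$\textsf{Fragment}\ \ \frac{\Big\{\ \varphi_\pi\wedge\bigwedge_i\mathit{Inv}_{F_i}(\bar r_i,z_i)\ \to\ \exists z\,\big(\mathit{Inv}_F(\bar r,z)\wedge\mathit{Step}_\pi\big)\ \Big\}_\pi\qquad \mathit{Inv}_{F_\circ}(z)\to\mathit{Acc}_{F_\circ}(z)}{P:\Phi}$$

where
$$\mathit{Step}_\pi\ =\ \forall\bar q\,\Big(\mathit{Acc}_F(z,\bar q)\to\exists\bar q'\,\big(\psi_\pi\wedge\textstyle\bigwedge_i\mathit{Acc}_{F_i}(z_i,\bar q_i)\big)\Big).$$

Here $\bar r,\bar q$ are the values at the ports of $F$, and $\bar r_i,\bar q_i$ are those at the ports of $F_i$. The tuple $\bar q'$ lists the register values at the non-port vertices of $\pi$. All premises are universally closed first-order sentences.

### 5.3 Soundness and Completeness

**Theorem 2.** *If the overlays of $G$ have bounded treewidth, then rule* Fragment *is a sound and relatively complete calculus for $G$, and judgments over any finite interpretation are decidable.*

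Lemma 1 and Theorem 2 are proved in Appendix A.2.

**Remark 1.** For deterministic contracts a simpler rule suffices. Replace $\mathit{fin}$ by its negation. The judgment is then false exactly when all constraints of some $H(t)$ can be satisfied together. So it is true exactly when the Horn clauses $\varphi_\pi\wedge\psi_\pi\wedge\bigwedge_iJ_{F_i}(\bar r_i,\bar q_i)\to J_F(\bar r,\bar q)$ and $\neg J_{F_\circ}$ have a solution. Asking for a first-order solution is sound. It is complete in every interpretation where least solutions of Horn clauses are definable, which is Cook's expressiveness hypothesis [6] for our programs. The Boolean interpretation satisfies this hypothesis. Hence, for deterministic contracts, the dichotomy also holds for completeness in Cook's sense.

## 6 Related Work

Gurov & Hähnle [16] give a calculus for a trace logic that is complete relative to an oracle for implication between trace formulas. Heidler & Hähnle [17] give a sound but incomplete calculus for such implications, and identify unsynchronized recursion as one source of incompleteness. Our oracle is first-order, at the price of restricting contracts to scoped ones.

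Alur & Madhusudan [1] decide visibly pushdown specifications for programs whose stack is driven by the same events. For arbitrary context-free programs the problem is undecidable [13]. Minamide & Tozawa [21] decide inclusion of a context-free language in a regular hedge language, which corresponds to the well-matched case of Example 4. Tsukada & Kobayashi [25] lift a proof of one inclusion to refinements of the specification, under a sufficient condition for termination. Baumann et al. [2] use a condition on pump offsets, *tame pumping*, to check inclusion in Dyck languages. The idea of fixing a control language and classifying what its labelings can express appears, for word relations, in Figueira & Libkin [12].

Bounded treewidth as a reason for decidability of automata with storage is due to Madhusudan & Parlato [20]. Seese [24] derives undecidability from unbounded treewidth for monadic second-order logic. His theorem does not apply directly here, because the program cannot see the arcs and the contract cannot see the tree. Our reduction reads a derivation tree as a triangulated diagram over a group, an idea that goes back to Muller & Schupp [22]. Dieng & Gavoille [10] show that planar graphs with tree decompositions of bounded bag diameter have bounded treewidth. The last step of Appendix A.1 is a variant of their result.

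## 7 Conclusion and Future Work

For scoped contracts over finite traces, completeness does not require that events mirror procedure calls. It requires precisely that their placement avoid Skew, Twist, Cross and Chain. A verification tool can test this in polynomial time, before any contract is written.

We have not treated infinite traces, several independent nestings, or the optimal size of fragment interfaces. With several nestings the overlays are no longer planar, so both directions of the proof would need new arguments.

## A Proofs

We draw $O(t)$ in the plane with the leaves on a line, the tree above it, and the arcs below it. A node $x$ spans the gaps from $s(x)$ to $e(x)$, its *endpoints*. Two nodes are *disjoint* if neither is an ancestor of the other.

### A.1 Pattern-free Skeletons Have Bounded Treewidth

Let $G$ be pattern-free. Place $S$ between two new nonterminals with productions $L\to\langle L\mid\varepsilon$ and $R\to\ \rangle R\mid\varepsilon$. The new pumps have $\eta=0$, so no pattern arises. Every old overlay is a subgraph of a new one whose word is well matched. We may therefore consider only trees $t$ with well-matched words.

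Reversing all productions and exchanging opening with closing events reads the height function backwards. It turns type $(\xi,\eta)$ into $(-\eta,-\xi)$ and preserves each pattern. We call this the *mirror symmetry*.

#### Components and heights

A *component* $Z$ is a class of mutually reachable nonterminals. Its members are all balanced or all unbalanced. Let $K(Z)$ be the set of finite sums of types of pumps at members of $Z$. Call $Z$ *flat* if $\xi=0$ throughout $K(Z)$ or $\eta=0$ throughout $K(Z)$.

**Lemma 2.** *(a) If $K(Z)$ meets an open quadrant, then every member of $Z$ has a pump in that quadrant. (b) Let $Z$ be unbalanced and not flat. If it has no $(-,-)$ pump, then $\eta\ge0$ on $K(Z)$. If it has no $(+,+)$ pump, then $\xi\le0$ on $K(Z)$.*

*Proof.* (a) Take a pump at the given member that passes through all of $Z$, and insert each pump of the sum $n$ times. The resulting type is $n$ times the sum plus a constant.

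(b) Suppose there is no $(-,-)$ pump. By (a) and the absence of Skew, every element of $K(Z)$ with $\eta<0$ has $\xi=0$. If there is such an element, add a large multiple of it to an element with $\xi\ne0$, which exists because $Z$ is not flat. This gives a contradiction. The second claim is the mirror image. ∎

A node is *balanced* if it is a leaf or its label is balanced. Descendants of balanced nodes are balanced. A node is *deep* if it is not a leaf and its label reaches a $(-,+)$ pump.

**Lemma 3.** *There are $c,k\ge1$, computable from $G$, such that the following hold in every derivation tree.*

- *(a) The endpoints of a balanced node differ in height by at most $c$.*
- *(b) If $x$ is balanced and not deep, then $h\ge h(s(x))-c$ on $[s(x),e(x)]$.*
- *(c) There are at most $k$ pairwise disjoint deep nodes.*
- *(d) Let $y$ be $x$ or a descendant of $x$, with both labels in $Z$. Each condition on $K(Z)$ in the table implies the bound next to it.*

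| Condition | Bound | Interval |
|---|---|---|
| $\xi\ge0$ | $h\ge h(s(x))-c$ | $[s(x),s(y)]$ |
| $\xi\le0$ | $h\ge h(s(y))-c$ | $[s(x),s(y)]$ |
| $\eta\ge0$ | $h\ge h(e(y))-c$ | $[e(y),e(x)]$ |
| $\eta\le0$ | $h\ge h(e(x))-c$ | $[e(y),e(x)]$ |

*Proof.* Part (a) holds by definition. Part (b) is a case of the following claim.

$(*)$ If $Y$ reaches no $(-,+)$ pump and $\delta(L(Y))$ is bounded below, then the offsets of prefixes of words in $L(Y)$ are bounded below.

Indeed, $\delta(L(Y'))$ is bounded below for each $Y'$ reached by $Y$. So every pump reached by $Y$ has $\xi+\eta\ge0$. It is not a $(-,+)$ pump, hence $\xi\ge0$. A proper prefix is the part of the word to the left of some leaf. Cutting pumps out of the path to this leaf does not increase the offset of the prefix. Afterwards at most $|V|$ subtrees hang to the left of the path, each with offset bounded below. This proves $(*)$.

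(c) Form the union of the paths from the root to pairwise disjoint deep nodes. At a branching node of this union both children reach a $(-,+)$ pump. Since there is no Chain, neither child is in the component of its parent. So each path has at most $|V|$ branching nodes, and $k=2^{|V|}$ suffices.

(d) Let $\xi\ge0$ on $K(Z)$. For derivations $A\Rightarrow^*uBv$ with $A,B\in Z$, the offset $\delta(u)$ is bounded below, because a fixed derivation from $B$ to $A$ completes them to pumps. Let $Y$ label a subtree hanging to the left of the path from $x$ to $y$. Every word of $L(Y)$ is such a $u$. Moreover, $Y$ reaches no $(-,+)$ pump, since there is no Chain. The word from $s(x)$ to a gap in $[s(x),s(y)]$ consists of such a $u$ followed by a prefix covered by $(*)$. This proves the first row. The third row follows in the same way from the words $v$ and the subtrees hanging to the right. The other two rows are mirror images.

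All bounds come from derivations of computably bounded size. ∎

#### The graph of scopes

A *scope* is an arc or the additional *outer scope* $o$. An arc $(i,j)$ is *alive* at the gaps $i,\dots,j-1$ and has height $h(i)$. The outer scope is alive everywhere and has height $0$. Nesting makes the scopes a tree $N$ with root $o$.

Let $\sigma(g)$ be the innermost scope alive at $g$. The scopes alive at $g$ form the path from $o$ to $\sigma(g)$, with one scope of each height up to $h(g)$. The one of height $\ell$ is also alive at $g'$ exactly when $h\ge\ell$ between $g$ and $g'$.

Let $D$ be the graph on the scopes with an edge from $\sigma(s(x))$ to $\sigma(e(x))$ for each node $x$. We call these two scopes the *ends* of $x$. The leaves supply all edges of $N$, so $N\subseteq D$.

The faces of $O(t)$ correspond to the scopes. The tree edge above $x$ separates the ends of $x$, and an arc separates a scope from its parent. Thus, up to loops and parallel edges, $D$ is the planar dual of $O(t)$.

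Two scopes are *near* if their distance in $D$ is bounded by a constant computable from $G$. We chain this relation only a bounded number of times; the inductions below have depth at most $|V|$. For $x,y,Z$ as in Lemma 3(d), the table gives two facts.

- **(F1)** If $\eta\ge0$ on $K(Z)$, the ends of $y$ are near a scope alive at $e(x)$.
- **(F2)** If $Z$ is flat, the ends of $y$ are near the ends of $x$.

For (F1), take the ancestor of $\sigma(e(y))$ of height $\max(h(e(y))-c,0)$. For (F2), suppose $\xi=0$. By the first two rows, $\sigma(s(x))$ and $\sigma(s(y))$ have a common ancestor within distance $c$ of both. The case $\eta=0$ is symmetric.

An interval of gaps, or a node, *closes* the scopes that are alive at its first gap but not at its last. Call a node $x$ *passable* if

- **(P1)** every scope alive at $s(x)$ is near a scope alive at $e(x)$, and
- **(P2)** if $x$ is not deep, every scope closed by $x$ is near $\sigma(s(x))$.

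These properties combine as follows.

- **(F3)** Let $y_1,\dots,y_m$ be passable, with $e(y_j)=s(y_{j+1})$. Every scope alive at $s(y_1)$ is near a scope alive at $e(y_m)$, or near some $\sigma(s(y_j))$.

To see this, follow the scope until some $y_j$ closes it. If $y_j$ is not deep, (P2) finishes the argument. Otherwise move by (P1) to a scope alive at $e(y_j)$ and continue. By Lemma 3(c) there are at most $k$ moves, however large $m$ is.

**Lemma 4.** *Every balanced node is passable. So is every node whose label reaches no $(-,-)$ pump.*

*Proof.* **Balanced nodes.** Property (P2) follows from Lemma 3(b). For (P1), consider the scope of height $\ell$ alive at $s(x)$. If an endpoint of $x$ has height at most $\ell$, this scope is within distance $c$ of $\sigma(s(x))$, and hence near $\sigma(e(x))$.

Otherwise cut $x$ into the maximal subtrees $y_1,\dots,y_m$ that are leaves or have an endpoint of height at most $\ell$. Each $y_j$ is $x$ or shares an endpoint with its parent, so it has an endpoint of height above $\ell$. Hence both its endpoints have height above $\ell-c$.

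Follow the scope of height $\max(\ell-2c,0)$ through the gaps $s(y_1),e(y_1),\dots,e(y_m)$. Across a node that is not deep it does not change, by Lemma 3(b). A deep $y_j$ is not a leaf, so its endpoints have height at most $\ell+c$. Using the edge of $y_j$, we see that the scope moves by distance at most $6c+1$. This happens at most $k$ times, which proves (P1).

**Unbalanced nodes.** We use induction on the number of components reached by the label of $x$. Let $Z$ be its component. Cut $x$ into *pieces*: the maximal subtrees that are leaves or have their root label outside $Z$. All pieces are passable, and their parents have labels in $Z$. By Lemma 2(b), $Z$ is flat or $\eta\ge0$ on $K(Z)$.

By (F3), a scope alive at $s(x)$ is near a scope alive at $e(x)$, or near the ends of the parent of a piece. In the second case apply (F1) or (F2). This proves (P1).

For (P2), suppose that $x$ is not deep. Then no piece is deep. If $Z$ is flat, a scope closed by $x$ is closed by a piece, and (P2) for that piece together with (F2) suffices.

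If $Z$ is not flat, then $\eta\ge0$ on $K(Z)$ and some element has $\eta>0$. Adding a large multiple of an element with $\xi<0$ would give a $(-,+)$ pump. Hence $\xi\ge0$ on $K(Z)$. Choose a node $y$ in the subtree of $x$ whose two children are both pieces. Cut the span of $x$ into four intervals: $[s(x),s(y)]$, the two children of $y$, and $[e(y),e(x)]$. Each interval closes only scopes near the innermost scope at its first gap. For the outer two this follows from Lemma 3(d), and for the inner two from (P2). So the scopes closed by $x$ are covered by four balls of bounded radius. They form a path in $N$ starting at $\sigma(s(x))$, and therefore all are near $\sigma(s(x))$. ∎

**Lemma 5.** *The ends of every unbalanced node are near $o$.*

*Proof.* Let $y$ be unbalanced with label in $Z$, and let $x$ be its topmost ancestor with label in $Z$, possibly $y$ itself. We use induction on the number of components on the path from the root to $y$. All proper ancestors of $x$ are unbalanced, so their ends are near $o$. The same then holds for their children. In particular the ends of $x$ are near $o$, which is also true when $x$ is the root. If $Z$ is flat, (F2) finishes the proof.

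Otherwise we claim that, up to mirror symmetry, $\eta\ge0$ on $K(Z)$ and no node disjoint from $x$ and to its right reaches a $(-,-)$ pump. There are three cases.

- If $Z$ has a $(+,+)$ pump, the claim follows from Lemma 2(b) and the absence of Twist and Cross.
- If $Z$ has a $(-,-)$ pump, the mirror image holds.
- If $Z$ has neither, then both $\eta\ge0$ and $\xi\le0$. A node to the left of $x$ reaching a $(+,+)$ pump and a node to the right reaching a $(-,-)$ pump would together give Cross. So the claim or its mirror image holds.

By (F1), the ends of $y$ are near a scope alive at $e(x)$. The subtrees hanging to the right of the path from the root to $x$ cover the rest of the word, and they are passable by Lemma 4. By (F3), our scope is near an end of one of these subtrees, or near a scope alive at the last gap. The former are near $o$, being ends of children of proper ancestors of $x$. The latter is $o$. ∎

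Let $B$ be a ball of bounded radius around $o$ that contains the ends of all unbalanced nodes. Every edge of $D-B$ comes from a balanced node, so it changes height by at most $c$.

**Lemma 6.** *Let $X$ be a connected set of scopes in $D-B$, all of height at least $\ell$. Its members of height at most $\ell+c$ are covered by $k+1$ balls of radius $3c$ in $D$.*

*Proof.* Let $W=\{g:\sigma(g)\in X\}$. Suppose that between two consecutive elements $p<p'$ of $W$ there is a gap $g$ with $h(g)<\ell-2c$. We show that a deep node lies strictly between $p$ and $p'$.

No scope of $X$ is alive at $g$, so each lies entirely on one side of $g$. Since $X$ is connected, some balanced node $x$ has both endpoints in $W$ and $s(x)<g<e(x)$. Descend from $x$ to the leaf starting at $g$. Let $z$ be the first node on this path whose endpoints both have height below $\ell$. It exists because the leaf qualifies, and $z\ne x$.

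The parent of $z$ has an endpoint of height at least $\ell$. Lemma 3(a), applied to the parent and its children, gives $h(s(z))\ge\ell-c$. Since $z$ spans $g$, Lemma 3(b) shows that $z$ is deep.

No scope of $X$ is alive at an endpoint of $z$, so each lies strictly inside or strictly outside $z$. A node with an endpoint strictly inside $z$ is a descendant of $z$. Hence no edge joins an inside scope of $X$ to an outside one. As $\sigma(s(x))$ is outside, all of $X$ is outside. Thus $z$ spans no gap of $W$ and lies strictly between $p$ and $p'$.

Different pairs $p,p'$ give disjoint deep nodes, so there are at most $k$ such pairs. They divide $W$ into at most $k+1$ groups, and $h\ge\ell-2c$ on the span of each group. The scopes of one group therefore have a common ancestor of height $\max(\ell-2c,0)$. Take these ancestors as centers. ∎

#### Bounding the treewidth

For each $\ell\ge0$, consider the subgraph of $D-B$ induced by the scopes of height at least $\ell$. For each of its connected components $X$, create the bag
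$$B\ \cup\ \{\text{scopes in }X\text{ of height at most }\ell+c\}.$$
Attach it to the bag of the component at level $\ell-1$ that contains $X$. Attach the bags of level $0$ to a root bag $B$.

A scope of height $j$ outside $B$ occurs along one path, in the levels from $\max(j-c,0)$ to $j$. An edge of $D-B$ is covered at the level of its lower end. So this is a tree decomposition of $D$. By Lemma 6, each bag is covered by $k+2$ balls of some computable radius $\rho$.

Let $\Gamma_n$ be the $n\times n$ grid with one diagonal in each cell, all parallel, and with one corner joined to all boundary vertices. We use two published results.

- There is a linear function $f$ such that every connected planar graph of treewidth at least $f(n)$ can be turned into $\Gamma_n$ by edge contractions [14,9].
- The treewidth of a connected plane graph exceeds that of its dual by at most one [3].

Suppose $D$ contracts to $\Gamma_n$. Contractions do not increase distances, so $\Gamma_n$ also has a tree decomposition whose bags are covered by $k+2$ balls of radius $\rho$. The vertices at distance more than $2\rho$ from the boundary contain a grid of side $n-4\rho-2$. A ball of radius $\rho$ meeting this grid has at most $(4\rho+1)^2$ vertices. A grid of side $m\ge2$ has treewidth $m$, so
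$$n-4\rho-2\le(k+2)(4\rho+1)^2 .$$
This bounds $n$, hence the treewidth of $D$, and hence that of $O(t)$. ∎

### A.2 Soundness and Completeness of the Calculus

*Proof of Lemma 1.* In a tree decomposition of $O(t)$, add to each bag the children of its nodes. This gives a tree decomposition of $H(t)$ with bags of size at most $3(w+1)$.

The class of all $H(t)$ is definable in monadic second-order logic. One can state that the hyperedges describe a derivation tree, and define the order of its leaves. The arcs are the correct ones exactly when

- each joins an opening event to a later closing event;
- no two cross or share an end;
- no unmatched opening or closing event lies between the ends of an arc;
- no unmatched opening event precedes an unmatched closing event.

By Courcelle's filtering theorem [7,8], a class of hypergraphs that is definable in this logic and has a given treewidth bound is generated by a hyperedge replacement grammar computable from the formula and the bound. ∎

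*Proof of Theorem 2.* An *executed fragment* $E$ is a fragment with records satisfying its program constraints. Let $Q(E)$ be the set of register tuples at its ports that extend to register values satisfying its contract constraints. Then $P:\Phi$ is true exactly when $Q(E)\ne\emptyset$ for every executed fragment $E$ of $F_\circ$. If $\pi$ builds $E$ from $E_1,\dots,E_n$, then these share only ports, so
$$Q(E)=\Big\{\bar q\ :\ \exists\bar q'\,\big(\psi_\pi\wedge\textstyle\bigwedge_i\bar q_i\in Q(E_i)\big)\Big\}.\tag{1}$$

**Soundness.** Assume the premises. We claim that for each executed fragment $E$ of $F$, with port records $\bar r$, there is $z$ such that $\mathit{Inv}_F(\bar r,z)$ holds and $\mathit{Acc}_F(z,\cdot)\subseteq Q(E)$. This follows by induction on derivations from the premise for $\pi$ and (1). For $F_\circ$, the final premise then gives $Q(E)\ne\emptyset$.

**Completeness.** Let $P:\Phi$ be true. It suffices to find assertions with two properties:

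1. If $\mathit{Inv}_F(\bar r,z)$ holds, then $\mathit{Acc}_F(z,\cdot)=Q(E)$ for some executed fragment $E$ of $F$ with port records $\bar r$.
2. For each such $E$ there is $z$ with $\mathit{Inv}_F(\bar r,z)$ and $\mathit{Acc}_F(z,\cdot)=Q(E)$.

To obtain the premise for $\pi$, choose the $E_i$ by property 1, combine them into $E$, choose $z$ by property 2, and apply (1). The final premise follows from property 1 and the truth of the judgment.

If $I$ is arithmetical, let $z$ code an executed fragment with its derivation. The required assertions quantify only over finite objects, so they are definable.

If $I$ is finite, let $z$ be a list of pairs $(b_j,\bar u_j)$, long enough to list all register tuples at the ports. Put $\mathit{Acc}_F(z,\bar q)=\bigvee_j(b_j\doteq1\wedge\bar q\doteq\bar u_j)$. Let $\mathit{Inv}_F$ be the largest relation with property 1. It is invariant under the automorphisms of the finite structure $I$, hence first-order definable. Property 2 holds because every set of tuples is represented by some $z$.

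**Decidability.** Over a finite interpretation the oracle is decidable, so the true judgments are recursively enumerable. So are the false ones, by searching for a violating execution. ∎

### A.3 Each Pattern Forces Unbounded Treewidth

Fix $\kappa$. We construct an overlay with $\kappa$ disjoint connected *rows* and $\kappa$ disjoint connected *columns*, such that every row meets every column. The unions of a row and a column form a bramble that cannot be hit by fewer than $\kappa$ vertices. So the treewidth is at least $\kappa-1$ [18].

When a pump $A\Rightarrow^*uAv$ is repeated, call the nodes contributed by one repetition an *iteration*. Iterations are disjoint and connected, and consecutive ones are adjacent. Each contains a *left copy* of $u$ and a *right copy* of $v$.

Consider a factor $u^nzv^m$ of the word, where $u$ and $v$ are any pump words with $\delta(u)>0>\delta(v)$. Let $\ell$ exceed the heights at both ends of the factor, and let $h\ge\ell$ on $z$. The last step from $\ell-1$ to $\ell$ before $z$ is matched with the first step from $\ell$ to $\ell-1$ after $z$. These steps lie in copies of $u$ and $v$ at height $\ell+O(1)$, with a constant independent of $n,m,z$. Thus an iteration whose copy of $u$ is at height $\ell+O(1)$ is *linked* to one whose copy of $v$ is at that height, by a path through $O(1)$ iterations and one arc.

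In each case below, the links act on iteration numbers as affine maps with fixed nonzero slopes, up to an error $O(1)$. For large $M$ we give an interval $J$ of iteration numbers of length $\Theta(M)$. Its first $\kappa$ successive images under these maps, beginning with $J$, will have disjoint interiors. These interiors are the rows.

Start $\kappa$ columns at equally spaced interior points of $J$ and follow the links. Since $\kappa$ is fixed, the accumulated errors are $O(1)$, while all spacings are $\Theta(M)$. So for large $M$ the columns are disjoint and each meets every row. It remains to choose the derivation and $J$. Below, $p,q,p',q'>0$.

**Chain.** Some sentential form consists of terminals and $\kappa$ occurrences of a nonterminal with a pump of type $(-p,q)$. At each occurrence repeat the pump $n\gg M$ times, forming a block, and finish with a fixed word. Number the iterations of each block from the outside. The right copies of one block rise and the left copies of the next block fall. This links iteration $j$ to iteration $(q/p)j$ of the next block. Take $J=[M,2M]$ in the first block. Its images lie in different blocks.

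**Twist.** Nest $\kappa$ blocks that alternately repeat pumps of types $(p,q)$ and $(-p',-q')$. For two consecutive blocks, number iterations from their common boundary. If the outer block is the positive one, the left copies give links $j\mapsto(p/p')j$ from the outer to the inner block. Otherwise the right copies give links $j\mapsto(q'/q)j$. Give the outermost block $3M$ iterations and let $J$ be its middle third. Choose each later block to extend $M$ iterations beyond the image of $J$ in it.

**Skew.** Let the unbalanced nonterminal $A$ have a pump of type $(p,-q)$. Derive $u^nwv^n$ with $w\in L(A)$, put $d=\delta(w)$, and number iterations from the inside. Relative to the start of $w$, iteration $j$ has its copies at heights $-pj$ and $d-qj$, up to constants independent of $w$. This gives links $j\mapsto(pj+d)/q$, provided $j$ is large in terms of $w$, and $n$ is larger still.

If $p\ne q$, fix $w$ and take $J=[M^2,M^2+M]$. Its images lie at $(p/q)^iM^2+O(M)$ and are disjoint. If $p=q$, choose $w$ with $|d|\ge qM$, which is possible because $A$ is unbalanced. Take $J$ of length $M$, far enough out that all required links exist. Its images are translates by multiples of $d/q$.

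**Cross.** Derive a block of $n$ pumps of type $(p,q)$ and, disjointly to its right, a block of $m$ pumps of type $(-p',-q')$. Keep all other parts fixed, and number iterations from the inside. Measure heights from the center of the first block. Choose $n,m\gg M$ with $qn-p'm=M+O(1)$.

Up to constants, iteration $j$ of the first block has its copies at heights $-pj$ and $qj$. Iteration $i$ of the second block has its copies at heights $M+p'i$ and $M-q'i$. The word rises through the first block and falls through the second. We obtain links
$$j\ \mapsto\ i=\frac{M+pj}{q'}\ \mapsto\ j'=\frac{M+p'i}{q}.$$
Their composition is $f(j)=\lambda j+\mu M$, with constants $\lambda,\mu>0$. Take $J=[0,f(0)]$. Its images $[f^r(0),f^{r+1}(0)]$ have disjoint interiors, and so do the intermediate images in the second block. ∎

### A.4 Unbounded Treewidth Forces Incompleteness

Assume that the overlays of $G$ have unbounded treewidth. By the Novikov–Boone theorem, some finitely presented group has an undecidable word problem [19]. Its nontrivial words are therefore not recursively enumerable. Given a word, add generators for prefixes so that the word equals a generator $g$ and all relators have length at most three. We construct a Boolean judgment of shape $G$ that is false exactly when $g=\mathbf 1$ in the group.

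Let $\Lambda$ consist of the generators, their inverses and $\mathbf 1$. A triple over $\Lambda$ is *valid* if deleting its entries $\mathbf 1$ leaves the empty word, a word $\lambda\lambda^{-1}$, or a cyclic shift of a relator or of its inverse. It is *special* if only $g$ or $g^{-1}$ is left.

**The program.** The record of a node $x$ holds a label $\lambda(x)\in\Lambda$. At a leaf it also holds a label $\mu(x)\in\Lambda$. The *triple* of an inner node $x$ with children $y,z$ is $(\lambda(x)^{-1},\lambda(y),\lambda(z))$. The triple of a leaf is $(\lambda(x)^{-1},\mu(x),\mathbf 1)$.

The program requires that the root has $\lambda=\mathbf 1$, that one designated node has a special triple, and that all other triples are valid. One more bit per record says whether the designated node lies in the subtree. With this bit, all requirements are constraints as in Def. 3.

**The contract.** It has one Boolean register, initially $0$. The register is set to $1$ at the end of an arc whose two $\mu$-labels are not formally inverse, and at an event on no arc whose $\mu$-label is not $\mathbf 1$. Otherwise it is unchanged. The contract requires the final value $1$. It is deterministic.

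**A violation implies $g=\mathbf 1$.** Let $\mathit{val}(x)$ be the product in the group of the $\mu$-labels below $x$, from left to right. By induction on $x$, the element $\lambda(x)^{-1}\mathit{val}(x)$ is a conjugate of $g^{\pm1}$ if the subtree of $x$ contains the designated node, and is $\mathbf 1$ otherwise. In a violating trace the labels cancel along the arcs, innermost first. So the root has $\mathit{val}=\mathbf 1$, and $g=\mathbf 1$.

**If $g=\mathbf 1$, there is a violation.** By van Kampen's lemma [19], there is a connected plane graph with edges labeled by generators, whose outer boundary reads $g$ and whose bounded faces read cyclic shifts of relators or their inverses. Let $C$ be its dual, with the labels transferred to directed dual edges. Reversing an edge inverts its label. The graph $C$ has maximum degree three. The outgoing labels in cyclic order, padded with $\mathbf 1$, form a special triple at the vertex of the outer face and valid triples elsewhere.

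Subdivide each edge of $C$ twice. This preserves these properties and makes $C$ simple with at least four vertices. Add edges to obtain a maximal plane graph $C^+$, which is 3-connected [15].

Graphs excluding a fixed planar minor have bounded treewidth [23]. Hence $C^+$ is a minor of some overlay $O(t)$. Performing the deletions and contractions in the plane gives an embedding of $C^+$. By Whitney's theorem [15], a 3-connected planar graph has a unique embedding in the sphere up to reflection. Since $C$ has maximum degree three, its branch sets can be pruned to subdivided stars. So $O(t)$ contains a subdivision of $C$ in which the cyclic orders at the vertices are either all preserved or all reversed. In the second case invert all labels of $C$; reversing and inverting a valid triple gives a valid triple.

Copy the labels along the subdivided edges, and label all other edges of $O(t)$ with $\mathbf 1$. Let $\lambda(x)$ be the label of the edge from the parent of $x$ to $x$. Let $\mu(x)$ be the label of the arc leaving the leaf $x$. Use $\mathbf 1$ where there is no such edge.

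At all inner nodes, the edges to the parent, the left child and the right child occur in the same cyclic orientation. So one node has a special triple and all others have valid triples. These records form an execution. Its $\mu$-labels are inverse on every arc and $\mathbf 1$ elsewhere, so it violates the contract. ∎

### A.5 Deciding the Criterion

A nonterminal is unbalanced exactly when it reaches a pump with $\xi+\eta\ne0$. Indeed, repeating such a pump gives infinitely many offsets. If there is none, removing pumps preserves offsets and leaves only finitely many trees. Reachability between nonterminals is a graph search. It thus suffices to decide whether $A$ has a pump whose type satisfies given strict homogeneous linear inequalities.

Build a grammar whose derivations are the pumps at $A$. It has a left and a right copy of $G$, in which an event $a$ has weight $(\delta(a),0)$ and $(0,\delta(a))$, respectively. For each production $B\to CC'$ it also has $\hat B\to\hat C\,C'_{\mathrm{right}}$ and $\hat B\to C_{\mathrm{left}}\,\hat C'$. Its start symbol is $\hat A$, with the extra production $\hat A\to\varepsilon$. Remove useless symbols.

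Introduce a nonnegative variable for the number of uses of each production, and one for the number of initial copies of $\hat A$. Require that each nonterminal is rewritten as often as it is supplied, and that the total weight satisfies the given inequalities. Every suitable pump solves this homogeneous linear program.

Conversely, take a rational solution. Scale it to a large integer solution and add the counts of a fixed family of derivations that together use every production. For a large scaling factor the strict inequalities still hold. A nonnegative integer solution of the balance equations is realized by derivations whenever every rewritten nonterminal is reachable from an initial symbol through used productions [11]. This is the case here. We obtain finitely many pumps at $A$, and their composition has the required type.

Only polynomially many such linear programs are needed, each of polynomial size. ∎
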